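# A Short Proof of Soundness and Completeness for the Simplification of Probabilistic Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Tikka and Karvanen (2017) states that their algorithm eliminates a summation variable exactly when simplification sets exist. We show that both directions fail for the pseudocode as printed. We repair the rule that selects the next join or insertion, and prove the same equivalence for the repaired algorithm.

The proof rests on one invariant: the joint distribution of the unprocessed variables, divided by the unprocessed terms, does not depend on the summation variable. The only external result it uses is the soundness and completeness of d-separation.

## 1. Introduction

Identification procedures such as the ID algorithm (Shpitser and Pearl, 2006) often return sums that can be evaluated in closed form. Tikka and Karvanen (2017), henceforth TK, introduced simplification sets as a certificate that this is possible. Their algorithm SIMPLIFY searches for such sets by joining the terms of an expression into one joint term and inserting terms for missing variables. Their main result, Theorem 7, asserts that the search is sound and complete.

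For the printed pseudocode this assertion is false. The algorithm can succeed when no simplification sets exist, and it can fail when they do. A proof must therefore come with a repair. We keep the statement of the theorem, the simplification sets and the two operations. We change how the next operation and its conditioning set are chosen.

The argument of TK divides the missing variables into three classes, merges and reindexes them, and follows the resulting factorization term by term. We follow a single quotient instead. A join leaves this quotient unchanged, and an insertion sums it over one variable. Neither operation can create a dependence on the variable being eliminated.

Section 2 fixes the notation, and Section 3 gives the algorithm and the theorems. Section 4 contains a supplement that the main proof does not use. Section 5 presents the counterexamples. The proofs are in the appendices.

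As a first illustration, consider the graph and the expression

$$S\to X\to U\leftarrow Z,\quad S\to Y\leftrightarrow U,\qquad\qquad \sum_S P(Y|S,X,U)P(X|S)P(S)P(Z). \tag{1}$$

Dividing $P(S,X,U,Y)$ by the first three terms leaves $P(U|S,X)=P(U|X)$, which does not depend on $S$. The sum is therefore $P(Y|X,U)P(X)P(Z)$. Section 5 shows that the printed algorithm misses this simplification.

The closest work is that of Lodato, Hiranandani and Iyer (2026). They minimize the conditioning sets, combine only the terms that contain the summation variable, and replace each subset search by one test. Their procedure is complete with respect to joins and insertions, but it is not designed to decide whether simplification sets exist. We take from them the minimal conditioning sets, the resulting choice of one candidate set per step, and the restriction used in Section 4.

Their development uses a reduction of joint terms, a theorem on the unique join set, an insertion lemma and a rearrangement into topological order (their Proposition 2.5, Theorem 3.1, Lemma 4.1 and Appendix A.2). With the invariant, we need only the elementary computation behind their Lemma 4.1. It goes back to TK and is repeated in our Appendix A. The pattern of removing any admissible last vertex, and showing that no choice is harmful, is familiar from Dor and Tarsi (1992).

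## 2. Probabilistic Expressions

Let $G'$ be a DAG, and let $G$ be a subgraph over a vertex set $\mathbf W$ with a topological ordering $\pi$. As in TK, bidirected edges are allowed and stand for unobserved common parents. The symbol $<$ refers to $\pi$, and $V^\pi$ is the set of vertices of $\mathbf W$ below $V$.

Every variable has finitely many values, and at least two. The distribution $P$ factorizes according to $G'$ and is positive, so that all conditional distributions are defined. Equalities are meant for all such $P$ and all values of the variables.

A function is *free of* $X$ if changing the value of $X$ alone never changes it. Otherwise it *depends on* $X$. A function that is free of several variables separately is free of them jointly, since they can be changed one at a time. For $X\notin\mathbf K$ and $\mathbf Y\subseteq\mathbf K$ we have

$$P(X|\mathbf K)\text{ is free of }\mathbf Y\iff P(X|\mathbf K)=P(X|\mathbf K\setminus\mathbf Y)\iff X\perp\mathbf Y\mid\mathbf K\setminus\mathbf Y, \tag{2}$$

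where $\perp$ is d-separation in $G'$. The first equivalence follows by averaging over $\mathbf Y$. The second holds because d-separation implies conditional independence (Geiger et al., 1990) and almost every $P$ has no further independences (Meek, 1995). Theorems 3 and 4 use the graph only through (2), so they also hold for one fixed positive faithful $P$.

**Definition 1 (Atomic expression; TK).** An atomic expression $A$ consists of terms $P(V_i|\mathbf C_i)$ over $\mathbf W$, with $V_1>\dots>V_n$ and $V_i\notin\mathbf C_i$, and a set $\mathbf S\subseteq\{V_1,\dots,V_n\}$. Its value is $\sum_{\mathbf S}\prod_i P(V_i|\mathbf C_i)$. It is *$\pi$-consistent* if $An(V_i)_G\subseteq\mathbf C_i\subseteq V_i^\pi$ for all $i$.

Fix a $\pi$-consistent $A$ and a summation variable $S=V_j$. Put

$$\mathbf H=\{V_1,\dots,V_j\},\qquad \mathbf I=\{X\in\mathbf W\mid S\le X\le V_1\},\qquad \mathbf M=\mathbf I\setminus\mathbf H .$$

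For $V\in\mathbf H$, write its term as $t_V=P(V|\mathbf C_V)$, and let $\mathbf B_V$ be the set of members of $\mathbf C_V$ on which $t_V$ depends. By (2), this set is found with one d-separation test per member, and $t_V=P(V|\mathbf B_V)$.

## 3. Simplification

**Definition 2 (Simplification sets; TK).** Sets $\mathbf D\subseteq S^\pi$ and $\mathbf E_U\subseteq\mathbf W\setminus\{U\}$, $U\in\mathbf M$, are simplification sets of $A$ with respect to $S$ if they give a factorization

$$P(\mathbf I|\mathbf D)=\prod_{U\in\mathbf M}P(U|\mathbf E_U)\prod_{V\in\mathbf H}t_V \tag{3}$$

and satisfy

$$U\perp S\mid\mathbf E_U\setminus\{S\}\quad\text{for all }U\in\mathbf M. \tag{4}$$

We use "factorization" in its usual recursive sense: $\mathbf I$ can be ordered so that the term of each variable is free of all later variables. The ordering is arbitrary and need not agree with $\pi$. TK rely on this meaning in their Appendix D, where they infer that the conditioning sets increase along the factorization. Section 4 and Example 4 treat the case where (3) is only an identity.

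The following result is Theorem 6 of TK. It is proved in Appendix A.

**Theorem 3 (Simplification).** *If $A$ has simplification sets with respect to $S$, then some atomic expression in which $S$ does not occur has the same value as $A$.*

The repaired algorithm maintains the joint term $P(\mathbf I\setminus\mathbf N\,|\,\mathbf N)$ while shrinking a set $\mathbf N$. We call $X\in\mathbf N$ *unused* in $\mathbf N$ if $X\notin\mathbf B_V$ for every $V\in\mathbf H\cap\mathbf N$.

**Algorithm 1.** SIMPLIFY for an expression $A$ with summation set $\{S\}$.

1. Set $\mathbf N\gets\mathbf I\cup\bigcup_{V\in\mathbf H}\mathbf B_V$ and $\mathbf D\gets\mathbf N\setminus\mathbf I$.
2. While $\mathbf N\ne\mathbf D$, choose any unused $X\in\mathbf N\setminus\mathbf D$ that passes one of the following tests, where $\mathbf K=\mathbf N\setminus\{X\}$.
   - *Join:* $X\in\mathbf H$ and $X\perp\mathbf K\setminus\mathbf B_X\mid\mathbf B_X$.
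   - *Insert:* $X\in\mathbf M$ and $X\perp S\mid\mathbf K\setminus\{S\}$.

   If there is no such $X$, fail. Otherwise set $\mathbf E_X\gets\mathbf K$ and $\mathbf N\gets\mathbf K$.
3. Succeed and return $\prod_{V\in\mathbf H\setminus\{S\}}P(V|\mathbf E_V\setminus\{S\})\prod_{V_i<S}P(V_i|\mathbf C_i)$.

Only unused variables are removed, so $\mathbf B_X\subseteq\mathbf K$ in the join test. By (2), that test says exactly that $t_X=P(X|\mathbf K)$.

The JOIN and INSERT of TK each make two tests. One permits a change in the conditioning set of the joint term, and is vacuous here because $\mathbf K\cup\{X\}=\mathbf N$. The other concerns the new term and is the test retained above. The repair has three parts: every missing variable is tested, the variables may be taken in any order, and ancestors are not forced into $\mathbf K$. Examples 1–3 show the need for each.

We can now state the main theorem, which is proved in Appendix B.

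**Theorem 4 (Soundness and completeness).** *Let $A$ be a $\pi$-consistent atomic expression with summation set $\{S\}$. If Algorithm 1 succeeds, then its sets $\mathbf D$ and $\mathbf E_U$, $U\in\mathbf M$, are simplification sets of $A$ with respect to $S$, and its output has the value of $A$. Conversely, if simplification sets exist, then the algorithm succeeds, whatever choices are made in step 2.*

## 4. Reduced Expressions

Definition 2 also constrains variables that have no bearing on the sum. Following Lodato et al. (2026), one can discard them first. Let $\bar{\mathbf H}=\{S\}\cup\{V\in\mathbf H\mid S\in\mathbf B_V\}$. The *reduced expression* is

$$\bar A=\sum_S\prod_{V\in\bar{\mathbf H}}P(V|\mathbf B_V),$$

taken over the set $\bar{\mathbf W}$ of variables that occur in it. It is $\pi$-consistent for the edgeless subgraph on $\bar{\mathbf W}$. The other terms of $A$ can be written without $S$ and moved outside the sum.

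**Proposition 5.** *Suppose that $\pi$ extends to a topological ordering of $G'$. If $P(\mathbf Z)/\prod_{V\in\mathbf H}t_V$ is free of $S$ for some $\mathbf Z$ with $\mathbf H\subseteq\mathbf Z\subseteq\mathbf W$, then Algorithm 1 succeeds on $\bar A$.*

The proof is in Appendix C. For such $\pi$ there are two consequences.

First, if any sequence of valid joins and insertions produces a joint term $P(\mathbf J|\mathbf D)$ from the terms $t_V$, then $\mathbf Z=\mathbf J\cup\mathbf D$ qualifies. After reduction, the repair therefore loses no elimination that the printed algorithm derives in this way.

Second, $\mathbf Z=\mathbf I\cup\mathbf D$ qualifies whenever (3) and (4) hold, recursively or not. So $S$ is still eliminated, and Theorem 3 still holds, when (3) is read as a bare identity.

## 5. Examples

We recall the printed algorithm (TK, Algorithms 1–3). It starts from $P(\mathbf J|\mathbf D)=P(V_1|\mathbf C_1)$ and takes $V_2,\dots,V_j$ in turn. Let $\mathbf J^\pi$ be the set of vertices below every member of $\mathbf J$.

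To join $P(V|\mathbf C)$, it seeks a set $\mathbf K\not\ni V$ with $An(V)\subseteq\mathbf K\subseteq An(V)\cup\mathbf J^\pi$ for which d-separation gives

$$P(\mathbf J|\mathbf D)=P(\mathbf J|\mathbf K,V)\quad\text{and}\quad P(V|\mathbf C)=P(V|\mathbf K).$$

Only if this fails does it try to insert some $U\in\mathbf M\cap(\mathbf D\setminus\mathbf C)$. The search is the same with $U$ in place of $V$, except that the second requirement becomes $U\perp S\mid\mathbf K\setminus\{S\}$.

All examples have $G=G'$, and none depends on the order in which candidates are enumerated.

**Example 1 (Success without simplification sets).** Take $U\leftarrow S\to Y$ with $S<U<Y$, and the expression $\sum_S P(Y|S,U)P(S)$. Since $Y\perp U\mid S$, the printed algorithm joins $S$ with $\mathbf K=\emptyset$ and returns $P(Y)$. This value is correct. However, $U\in\mathbf M$ is adjacent to $S$, so (4) cannot hold.

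**Example 2 (Failure caused by the fixed order).** Take $S\to X\leftarrow U\leftrightarrow Y$ with $S<U<X<Y$, and the expression $\sum_S P(Y)P(X|S,U)P(S)$. We have

$$P(S,U,X,Y)=P(S)P(Y)P(U|Y)P(X|S,U)$$

and $U\perp S\mid Y$. Hence $\mathbf D=\emptyset$ and $\mathbf E_U=\{Y\}$ are simplification sets.

The printed algorithm starts from $P(Y)$. Its only candidate for joining $X$ is $\{S,U\}$, which is rejected because of $U\leftrightarrow Y$. No insertion is attempted, since the conditioning set of $P(Y)$ is empty, and so the algorithm fails. Algorithm 1 succeeds in the order $X,U,Y,S$.

**Example 3 (Failure caused by the candidate sets).** Take (1) with $Z<S<X<U<Y$. With $\mathbf D=\emptyset$ and $\mathbf E_U=\{S,X\}$, equation (3) is the chain rule in the order $\pi$, and (4) holds.

The printed algorithm starts from $P(Y|S,X,U)$ and cannot join $X$. The edge $U\leftrightarrow Y$ excludes the candidates without $U$, and $X\to U$ excludes those with $U$. Its only candidate for inserting $U$ is $An(U)=\{Z,S,X\}$. This requires $Y\perp Z\mid S,X,U$, which fails along $Z\to U\leftrightarrow Y$. Algorithm 1 succeeds in the order $Y,U,X,S$.

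The candidate sets can also cause failure without bidirected edges. Let $S<X<U_1<U_2<Y$, with an edge from each of the first four vertices to $Y$ and no other edges. Empty sets are simplification sets for $\sum_S P(Y|S,X,U_1,U_2)P(X)P(S)$. The printed algorithm reaches $P(Y,X|S,U_1,U_2)$. Then $\mathbf J^\pi=\{S\}$, so every further attempt drops $U_1$ or $U_2$ and is rejected.

**Example 4 (A product that is not recursive).** Take the edges $U_1\to Y_1\leftrightarrow U_2$ and $U_2\to Y_2\leftrightarrow U_1$, an isolated vertex $S$, and the order $S<U_1<U_2<Y_1<Y_2$. Consider $\sum_S P(Y_2|U_2)P(Y_1|U_1)P(S)$. Summing over the two unobserved parents separately, as in Tian and Pearl (2002), gives

$$P(\mathbf I)=P(S)\cdot P(Y_1|U_1)P(U_2|U_1,Y_1)\cdot P(Y_2|U_2)P(U_1|U_2,Y_2).$$

Thus (4) holds, and (3) holds as an identity.

Joins and insertions, however, produce only chain rule factorizations, and none of these has both $P(Y_1|U_1)$ and $P(Y_2|U_2)$ as factors. The later of the two, say that of $Y_1$, would be conditioned on $U_2$ and yet free of it, although $Y_1$ and $U_2$ are adjacent. The recursive reading of (3) is therefore necessary for the completeness of any algorithm that joins all the terms $t_V$.

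## 6. Discussion

We have proved the equivalence claimed by TK for a repaired form of their algorithm, and shown that a repair is unavoidable. The counterexamples concern the published pseudocode. They do not exhibit an incorrect output value, and we make no claim about the R package causaleffect.

The proof is short because the inserted terms are never tracked individually. They are absorbed into one quotient, whose only relevant property survives summation. As a by-product, the existence of simplification sets is decided with $O(|\mathbf W|^2)$ d-separation tests. We do not address whether every removable sum can be removed by joins and insertions.

## Appendix A. Proof of Theorem 3

Order $\mathbf I$ as in the factorization (3), and let $\mathbf K_X$ consist of $\mathbf D$ and the predecessors of $X$. If $X$ is last, all other terms are free of $X$. Summing (3) over $X$ then shows that their product is $P(\mathbf I\setminus\{X\}|\mathbf D)$. Dividing (3) by this identity and repeating, we find that

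$$\text{the term of each }X\in\mathbf I\text{ in (3) equals }P(X|\mathbf K_X). \tag{5}$$

By (4) and (2), the term of $U\in\mathbf M$ is free of $S$, so it equals $P(U|\mathbf K_U\setminus\{S\})$. Hence

$$\sum_S\prod_{V\in\mathbf H}t_V=\frac{P(\mathbf I\setminus\{S\}|\mathbf D)}{\prod_{U\in\mathbf M}P(U|\mathbf K_U\setminus\{S\})}=\prod_{V\in\mathbf H\setminus\{S\}}P(V|\mathbf K_V\setminus\{S\}), \tag{6}$$

where the last step applies the chain rule to the numerator. The terms with $V_i<S$ do not contain $S$, and any other sums can be taken afterwards. ∎

## Appendix B. Proof of Theorem 4

**(i) Soundness.** We have $\mathbf D\subseteq V_1^\pi\setminus\mathbf I=S^\pi$. The chain rule, in the reverse order of removal, gives $P(\mathbf I|\mathbf D)=\prod_{X\in\mathbf I}P(X|\mathbf E_X)$. The join tests turn this into (3), and the insert tests are (4). The output is correct by (6), with $\mathbf K_X=\mathbf E_X$.

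**(ii) Completeness.** Call a set $\mathbf N\subseteq\mathbf W$ *good* if

- **(a)** it has an ordering, with $\mathbf N\setminus\mathbf I$ first, in which $t_V=P(V\,|\text{ predecessors of }V)$ for every $V\in\mathbf H\cap\mathbf N$, and
- **(b)** the quotient $g_{\mathbf N}=P(\mathbf N)\big/\prod_{V\in\mathbf H\cap\mathbf N}t_V$ is free of $S$.

*Removal preserves goodness.* Let $X$ be unused in a good set $\mathbf N$, and put $\mathbf K=\mathbf N\setminus\{X\}$. Suppose that $X\notin\mathbf H$ or that $X$ passes the join test. The terms $t_V$ with $V\in\mathbf H\cap\mathbf K$ are free of $X$, so (a) passes to $\mathbf K$ by (2). Condition (b) passes to $\mathbf K$ because

$$g_{\mathbf K}=\sum_X g_{\mathbf N}\quad\text{if }X\notin\mathbf H,\qquad\qquad g_{\mathbf K}=g_{\mathbf N}\quad\text{if }X\in\mathbf H.$$

*The initial set is good.* Let $\mathbf D^*$ and $\mathbf E^*_U$ be simplification sets. The set $\mathbf I\cup\mathbf D^*$ satisfies (a) by (5). It satisfies (b) by (4), since its quotient is $P(\mathbf D^*)\prod_U P(U|\mathbf E^*_U)$. By (a) it contains every $\mathbf B_V$, so $\mathbf D\subseteq\mathbf D^*$. The members of $\mathbf D^*\setminus\mathbf D$ are unused and lie outside $\mathbf H$. Removing them shows that $\mathbf I\cup\mathbf D$ is good. Hence $\mathbf N$ is good throughout every run.

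*A step is always available.* Suppose that $\mathbf N\neq\mathbf D$. Let $X$ be last in the ordering of (a), and put $\mathbf K=\mathbf N\setminus\{X\}$. By (a), $X$ belongs to $\mathbf I$ and is unused. It passes its test by (2):

- If $X\in\mathbf H$, then $t_X=P(X|\mathbf K)$ by (a).
- If $X\in\mathbf M$ and $S\in\mathbf N$, then $P(X|\mathbf K)=g_{\mathbf N}/\sum_X g_{\mathbf N}$ is free of $S$ by (b).
- If $X\in\mathbf M$ and $S$ has already been joined, then $P(S|\mathbf E_S)=t_S$ and $\mathbf B_S\subseteq\mathbf D\subseteq\mathbf N\subseteq\mathbf E_S$. So $P(S|\mathbf N)=t_S$, which is free of $X$.

Each step shrinks $\mathbf N$, so the algorithm reaches $\mathbf N=\mathbf D$ and succeeds. ∎

## Appendix C. Proof of Proposition 5

The discarded terms are free of $S$, so $P(\mathbf Z)/\prod_{V\in\bar{\mathbf H}}t_V$ is free of $S$. We claim that

$$t_V=P(V|\mathbf Z\cap V^\pi)\quad\text{for all }V\in\bar{\mathbf H}. \tag{7}$$

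Given (7), we have $\bar{\mathbf W}\subseteq\mathbf Z$, and by (2) the set $\bar{\mathbf W}$ satisfies (a) for $\bar A$ in the order $\pi$. Summing the quotient over $\mathbf Z\setminus\bar{\mathbf W}$ gives (b). The initial set $\bar{\mathbf W}$ is thus good, and Appendix B shows that the algorithm succeeds.

To prove (7), let $Y$ be the largest member of $\bar{\mathbf H}$. Summing the quotient over the members of $\mathbf Z$ above $Y$, we may assume that there are none. Put

$$p=t_Y,\qquad q=P(Y|\mathbf Z\setminus\{Y\}),\qquad r=P(\mathbf Z\setminus\{Y\})\Big/\prod_{V\in\bar{\mathbf H}\setminus\{Y\}}t_V,$$

so that $rq/p$ is free of $S$. It suffices to show that $r$ is free of $S$ and that $q=p$. We can then repeat the argument without $Y$.

If $Y=S$, then $r$ is free of $S$, and hence so is $q/p$. Both $p$ and $q$ sum to one over $S$, so $q=p$.

If $Y>S$, let $k$ be the number of values of $Y$. For $\lambda\ge0$, replace the table $P(Y|Pa(Y)_{G'})$ by $(P(Y|Pa(Y)_{G'})+\lambda)/(1+k\lambda)$. All other variables in $p$, $q$ and $r$ are non-descendants of $Y$. Thus $r$ is unchanged, while $p$ and $q$ undergo the same affine map as the table. The hypothesis, applied to the new distribution, says that $r(q+\lambda)/(p+\lambda)$ is free of $S$. Letting $\lambda\to\infty$ shows that $r$ is free of $S$. Hence so is $(q-p)/(p+\lambda)$ for every $\lambda$.

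Now fix distinct assignments $w$ and $w'$ that differ only in $S$. Comparing the last quotient at $w$ and $w'$, for $\lambda=0$ and $\lambda=1$, gives

$$\bigl(q(w)-p(w)\bigr)\bigl(p(w)-p(w')\bigr)=0 .$$

Both factors are rational functions of the free entries of the conditional probability tables, so one of them vanishes identically. Since $p$ depends on $S$, the second factor is nonzero for some distribution and some such pair of assignments. Relabeling the values of the variables carries that pair to $(w,w')$. The second factor is therefore not identically zero, and $q(w)=p(w)$ for every $P$. ∎
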